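# THE NORTH POLE PROBLEM FOR WORDS IN TWO RANDOM ORTHOGONAL MATRICES

Claude

*Autonomous unpublished manuscript*

*Abstract*

This paper starts from a known oddity: if one Haar distributed $p\times p$ orthogonal matrix is applied twice to the "north pole" $x_0=(1,0,\ldots,0)'$, the resulting point is not uniform on the sphere. Now take two independent Haar matrices, and apply them and their inverses in the order prescribed by a word $w$. When is $w(\Gamma_1,\Gamma_2)x_0$ uniform? It always is if $w$ is primitive, that is, part of a basis of the free group. We prove that for every other word in two letters, uniformity fails in all sufficiently large dimensions. The same is true for unitary matrices. We also deduce that a word in two letters induces the Haar distribution on infinitely many orthogonal, unitary or compact symplectic groups only if it is primitive. This settles the two-generator case of a problem of Magee and Puder. The proof continues a moment of $x_0'w(\Gamma_1,\Gamma_2)x_0$ to a negative value of $p$, where its residue is expressed through traces of nonnegative matrices. It extends to a class of words in any number of letters, but the problem for arbitrary words in three or more letters is left open.

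## 1. Introduction

Let $\Gamma$ be Haar distributed on the group $\mathcal O_p$ of $p\times p$ orthogonal matrices, and let $x_0=(1,0,\ldots,0)'$. The point $\Gamma x_0$ is uniform on the unit sphere $\mathcal S_p\subset R^p$, but simulations of Marzetta et al (2002) showed that $\Gamma^2x_0$ and $\Gamma^3x_0$ are not. Eaton and Muirhead (2008) named this the "north pole problem" and found the exact distributions of these two points. See also Schröder and Timme (2021) and, for the eigenvalues of powers, Rains (2003).

Reusing a matrix does not always destroy uniformity. If $\Gamma_1$ and $\Gamma_2$ are independent and Haar, then so are $\Gamma_1\Gamma_2$ and $\Gamma_1\Gamma_2\Gamma_1$. Their product $\Gamma_1\Gamma_2\Gamma_1\Gamma_2\Gamma_1$ is therefore Haar as well. It is natural to ask exactly which patterns of reuse leave a mark on the north pole.

To formulate this, let $F_r$ be the free group on $r$ letters and let $\Gamma_1,\ldots,\Gamma_r$ be independent and Haar on $\mathcal O_p$. For $w\in F_r$, write $w(\Gamma)$ for the matrix obtained by substituting $\Gamma_i$ for the $i$th letter, and put
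$$U_w=x_0'\,w(\Gamma)\,x_0.\tag{1.1}$$
The law of $w(\Gamma)$ is invariant under conjugation. Hence $\mathcal L(U_w)$, the law of $U_w$, does not depend on the choice of the unit vector $x_0$, and it determines $\mathcal L(w(\Gamma)x_0)$. A word is *primitive* if it belongs to a basis of $F_r$. Any two bases are related by a sequence of permutations, inversions and multiplications of one element by another, and these operations preserve the joint law of $\Gamma_1,\ldots,\Gamma_r$. So $w(\Gamma)$ is Haar when $w$ is primitive, and this holds in every compact group.

For the symmetric groups the converse was proved by Puder (2014) when $r=2$, and by Puder and Parzanchevski (2015) in general. Magee and Puder (2015, Section 2.2) raised the problem of proving that only primitive words induce the Haar distribution on all unitary groups. They later expanded the moments of $w(\Gamma)$ about $p=\infty$, for the unitary, orthogonal and symplectic groups (Magee and Puder (2019a, 2019b)). The coefficients are sums of Euler characteristics, which have both signs and can cancel. For instance, their tables show that $E|{\rm tr}\,w(\Gamma)|^2=1$ in large unitary groups for the non-primitive word $a^2bab^{-1}$, just as for a Haar matrix. To our knowledge the problem has remained open even for $r=2$.

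Our main result solves it for $r=2$, and shows that the image of a single vector is enough to decide the matter.

**Theorem 1.1:** For $w\in F_2$ the following are equivalent.

(i) The word $w$ is primitive.

(ii) The point $w(\Gamma)x_0$ is uniform on $\mathcal S_p$ for infinitely many $p$.

(iii) With Haar unitary matrices in place of orthogonal ones, $w(\Gamma)x_0$ is uniform on the unit sphere of $C^p$ for infinitely many $p$.

(iv) The word $w$ induces the Haar distribution on infinitely many of the orthogonal, unitary and compact symplectic groups.

The proof identifies a moment that is different from its uniform value. Define $T_m(p)$ by
$$E\,(1-2tU_w+t^2)^{-p/2}=\sum_{m\ge0}T_m(p)\,t^m,\qquad |t|<1.\tag{1.2}$$
Thus $T_m(p)$ is the mean of a Gegenbauer polynomial of degree $m$ in $U_w$. If $w(\Gamma)x_0$ is uniform, the left side is $(1-t^2)^{-1}$, because the Poisson kernel has mean one. In that case
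$$T_m(p)=1\quad\hbox{for every even } m.\tag{1.3}$$

We also need an invariant of words in $F_r$, $r\ge2$. A *marked graph* is a finite connected graph with no vertex of degree one, together with an identification of its fundamental group with $F_r$. Graphs may have loops and multiple edges. In a marked graph, the conjugacy class of $w$ is represented by a unique closed path without backtracking. Let $\theta(w)$ be the least number of times this path crosses an edge, in either direction, the minimum being over all edges of all marked graphs.

For a finite connected graph $X$, let $X^+$ be the graph obtained by attaching one new loop at each vertex. Its fundamental group has rank $r$ exactly when $X$ has $r-1$ edges. Call $w$ *level* if $\theta(w)\ge2$ and there is a marked graph $X^+$ in which $w$ crosses every edge of $X$ exactly $\theta(w)$ times. Nothing is assumed about the new loops. By Lemma 2.1 below, every word in $F_2$ is either level or a power of a primitive word.

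**Theorem 1.2:** Let $w\in F_r$, $r\ge2$, be level, and put $\theta=\theta(w)$. For each even $m\ge2$, $T_m(p)$ agrees for large $p$ with a rational function whose poles are integers not less than $2-m\theta$. There is an even $m_0$ such that, for every positive multiple $m$ of $m_0$, this function has a pole of order exactly $r-1$ at
$$p=2-m\theta.\tag{1.4}$$

A rational function with a pole takes the value 1 only finitely often, so (1.3) fails for large $p$. Theorem 1.2 also shows that, for level words, $\theta(w)$ can be recovered from the laws of $U_w$. It is the largest value of $(2-z)/m$, where $m\ge 2$ is even and $z$ is a pole of $T_m$.

The positivity behind (1.4) has an antecedent in graph theory. Panzer and Yeats (2023) study the Martin invariant of a finite $2k$-regular graph, which is essentially the derivative of its circuit partition polynomial at $2-2k$. They prove that it is positive exactly when the graph is $2k$-edge-connected. Their recursion uses the fact, which they attribute to Las Vergnas, that a loop contributes a factor vanishing at $2-2k$. We use the same fact, together with their device of replicating edges. Our graphs are infinite and periodic, and they carry a Haar matrix that may occur arbitrarily often. The trace formula of Section 3 removes this matrix without introducing any signs.

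Section 2 constructs the periodic graphs, and Section 3 proves the positivity theorem. Theorem 1.2 is derived in Section 4, and Theorem 1.1 in Section 5.

## 2. A Decomposition of the Word

We first record some elementary facts about $\theta$.

**Lemma 2.1:** If $w\in F_r$, $r\ge2$, lies in no proper free factor, then $\theta(w)\ge2$. Every $w\in F_2$ is either level or of the form $a^n$, with $a$ primitive and $n$ an integer.

**Proof:** Let $e$ be an edge of a marked graph $Y$ that is crossed $\theta(w)$ times. Since $Y$ has no vertex of degree one, each component of $Y-e$ has rank less than $r$. So if $\theta(w)=0$, then $w$ lies in a proper free factor. If $\theta(w)=1$, then $e$ does not separate $Y$. A spanning tree avoiding $e$ gives a basis in which a conjugate of $w$ contains some letter exactly once. Then $w$ is primitive, and again lies in a proper free factor.

Now let $r=2$, and suppose $w$ is not a power of a primitive word. Then $\theta(w)\ge2$, and each component of $Y-e$ has rank one. Collapse a spanning tree in each component. This leaves the number of crossings of $e$ unchanged, and produces a marked graph $X^+$ in which $e$ is the only edge of $X$. Hence $w$ is level. ∎

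For the rest of this section fix a level word $w$, a corresponding graph $X^+$, and $\theta=\theta(w)$. Write $b_v$ for the new loop at the vertex $v$, and $\bar e$ for the reverse of an oriented edge $e$ of $X$. The closed path representing $w$ has the form
$$b_{v_1}^{n_1}e_1\,b_{v_2}^{n_2}e_2\cdots b_{v_L}^{n_L}e_L.\tag{2.1}$$
Here indices are read modulo $L$, both $\bar e_{j-1}$ and $e_j$ start at $v_j$, and $n_j\ne0$ whenever $e_j=\bar e_{j-1}$.

To each vertex $v$ we attach an infinite graph $G_v$, a periodic version of the Whitehead graph. Its vertices are the pairs $(e,n)$, where $e$ is an oriented edge of $X$ starting at $v$ and $n\in Z$. For every $j$ with $v_j=v$ and every $n\in Z$, it has an edge joining
$$(\bar e_{j-1},\,n)\quad\hbox{and}\quad(e_j,\,n+n_j).\tag{2.2}$$
This graph has no loops, and every vertex has degree $\theta$. Number the oriented edges starting at $v$ as $1,\ldots,q$, and identify $(e,n)$ with the integer $e+qn$. Then $G_v$ is a graph on $Z$ that is invariant under translation by $q$.

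For a set $A$ of vertices, let $\partial(A)$ be the number of edges with exactly one end in $A$. Call $A\subset Z$ a *ray* if it differs from $\{u:u\le0\}$ by a finite set.

**Lemma 2.2:** In $G_v$,
$$\partial(A)\ge\theta\quad\hbox{whenever $A$ is a nonempty finite set or a ray.}\tag{2.3}$$

**Proof:** We use the standard uncrossing argument for minimal cuts (compare Dunwoody (1982)). It rests on the inequality
$$\partial(A_1\cap A_2)+\partial(A_1\cup A_2)\le\partial(A_1)+\partial(A_2).\tag{2.4}$$

We may also shift the labels. Choose integers $t_e$ for the oriented edges starting at $v$, and put $t_e=0$ for all others. The invertible substitution $e\mapsto b_v^{-t_e}\,e\,b_v^{t_{\bar e}}$ defines another marking of $X^+$. In this marking $w$ is still represented by (2.1), with $n_j$ replaced by $n_j+t_{\bar e_{j-1}}-t_{e_j}$. The only effect on $G_v$ is to rename $(e,n)$ as $(e,n-t_e)$.

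First let $A$ minimize $\partial$ among rays. By (2.4), an intersection of finitely many minimizing rays is minimizing. Since $A+iq\supset A$ for large $i$, the ray $A^*=\bigcap_{i\ge0}(A+iq)$ is minimizing. It satisfies $A^*-q\subset A^*$, so after shifting labels we have $A^*=\{(e,n):n\le0\}$. By (2.2),
$$\partial(A^*)=\sum_{j:\,v_j=v}|n_j|.$$
This is the number of times $w$ crosses $b_v$, so it is at least $\theta$.

Next let $A$ minimize $\partial$ among nonempty finite sets, and have as few elements as possible subject to this. If $A$ met $A+iq$ for some $i\ne0$, then by (2.4) the intersection would be a smaller minimizing set. So after shifting labels, $A=\{(e,0):e\in I\}$ for a nonempty set $I$.

Add to $X^+$ a new vertex and an edge $f$ from $v$ to it, and move the initial ends of the edges in $I$ to the new vertex. The result has no vertex of degree one, and collapsing $f$ recovers $X^+$. It is therefore a marked graph.

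Consider an index $j$ with $v_j=v$. Between $e_{j-1}$ and $e_j$, the path for $w$ crosses $f$ once if exactly one of $\bar e_{j-1},e_j$ is in $I$. It crosses $f$ twice if both are in $I$ and $n_j\ne0$, and otherwise not at all. In each case this is the number of edges (2.2) with index $j$ that have exactly one end in $A$. Thus $w$ crosses $f$ exactly $\partial(A)$ times, and $\partial(A)\ge\theta$. ∎

## 3. A Positivity Theorem

Let $G$ be a loopless graph on $Z$, invariant under translation by $q$, in which every vertex has degree $2k\ge2$. For vectors $y_1,y_2,\ldots$ in $R^p$, put
$$\Phi_u=\prod_{\{u,z\}\in G,\ z>u}y_u'y_z,\qquad \Phi=\Phi_1\Phi_2\cdots\Phi_q,$$
where edges are taken with their multiplicities. Thus $\Phi$ has one factor for each translation class of edges. Let $\xi_1,\ldots,\xi_q$ be independent $N(0,I_p)$ vectors, and let $B$ be Haar on $\mathcal O_p$ and independent of them. Writing $\xi=(\xi_1,\ldots,\xi_q)$ and $B\xi=(B\xi_1,\ldots,B\xi_q)$, define
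$$N_G(p)=E\,\Phi(\xi,B\xi,B^2\xi,\ldots).\tag{3.1}$$

We begin by writing this as a trace. For integers $u>c\ge0$, let $d_c(u)$ be the number of edges joining $u$ to vertices $z\le c$. For fixed $c$, it vanishes for large $u$. Let $\mathcal P_c$ be the finite dimensional space of polynomials in $(y_u)_{u>c}$ that are homogeneous of degree $d_c(u)$ in each $y_u$. Define $K_c:\mathcal P_{c-1}\to\mathcal P_c$ by
$$K_cf=E_{y_c}(f\Phi_c),\qquad y_c\sim N(0,I_p).\tag{3.2}$$
Note that $f\Phi_c$ has degree exactly $2k$ in $y_c$.

Renaming $y_{u+q}$ as $y_u$ identifies $\mathcal P_q$ with $\mathcal P_0$, so $K=K_q\cdots K_1$ is an operator on $\mathcal P_0$. Let $(R_Bf)(y_1,y_2,\ldots)=f(By_1,By_2,\ldots)$, and let $\mathcal I_c\subset\mathcal P_c$ be the subspace fixed by every $R_B$. Each $K_c$ commutes with $R_B$, and so maps $\mathcal I_{c-1}$ into $\mathcal I_c$.

**Lemma 3.1:** $N_G(p)$ is the trace of $K$ on $\mathcal I_0$.

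**Proof:** The mean of $R_B$ is a projection onto $\mathcal I_0$ that commutes with $K$. It therefore suffices to prove, for fixed $B$, that the trace on $\mathcal P_0$ satisfies
$${\rm tr}(R_BK)=E_\xi\,\Phi(\xi,B\xi,B^2\xi,\ldots).\tag{3.3}$$
By definition,
$$(R_BKf)(y_1,y_2,\ldots)=E_\xi\,(f\Phi)(\xi_1,\ldots,\xi_q,By_1,By_2,\ldots).\tag{3.4}$$

Choose $n\ge1$ so that $\Phi$ involves only $y_1,\ldots,y_{(n+1)q}$. Then $d_0(u)=0$ for $u>nq$. We have $\mathcal P_0=\bigotimes_{u=1}^{(n+1)q}H_u$, where $H_u$ consists of the homogeneous polynomials of degree $d_0(u)$ in one vector.

For $u>q$, the degree of $\Phi$ in $y_u$ is $d_0(u-q)-d_0(u)$. Each monomial of $\Phi$ has these same degrees, so it defines an operator on $\mathcal P_0$ by (3.4). Both sides of (3.3) are linear in $\Phi$. We may therefore replace $\Phi$ by a product $\prod_u\phi_u(y_u)$ with these degrees.

The operator (3.4) is now a tensor product, over $i=1,\ldots,q$, of operators on
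$$H_i\otimes H_{i+q}\otimes\cdots\otimes H_{i+nq}.$$
The $i$th operator moves these factors cyclically. For $u>q$ it sends $H_u$ to $H_{u-q}$ by $f\mapsto R_B(f\phi_u)$. It sends $H_i$ to $H_{i+nq}=R$ by $f\mapsto E f(\xi_i)\phi_i(\xi_i)$. The trace of such an operator is the trace of the composition of the maps around the cycle. Starting at the one-dimensional factor $H_{i+nq}$, this composition is multiplication by
$$E\,\phi_i(\xi_i)\,\phi_{i+q}(B\xi_i)\cdots\phi_{i+nq}(B^n\xi_i).$$
Taking the product over $i$ gives (3.3). ∎

The matrix of $K$ on $\mathcal I_0$ has a combinatorial description. To *split* a graph at a vertex $s$ with no loops, pair the edges at $s$, delete $s$, and replace each pair $\{s,u\},\{s,z\}$ by an edge $\{u,z\}$. The new edge is a loop if $u=z$.

A *state at $c$* is a graph $S$ on $\{u:u>c\}$ in which $u$ has degree $d_c(u)$, a loop counting twice. There are finitely many states at $c$. For a state $S$ at $c-1$ and a state $S^*$ at $c$, write $S\to S^*$ if $S$ has no loop at $c$, and $S^*$ can be obtained by adding to $S$ the edges of $G$ from $c$ to larger vertices and then splitting at $c$. A *closed sequence* for $G$ is a sequence of states $S_c$ at $c$ such that
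$$S_0\to S_1\to\cdots\to S_q=S_0+q,\tag{3.5}$$
where $S_0+q$ denotes the translate of $S_0$.

**Lemma 3.2:** For large $p$, $N_G(p)$ agrees with a polynomial in $p$. The value of this polynomial at $2-2k$ is a nonnegative integer. It is positive if $G$ has a closed sequence.

**Proof:** The orthogonally invariant polynomials in several vectors are the polynomials in their inner products. These inner products are algebraically independent when $p$ is at least the number of vectors (Weyl (1939)). So for large $p$, the products $y^S=\prod_{\{u,z\}\in S}y_u'y_z$, with $S$ a state at $c$, form a basis of $\mathcal I_c$.

Let $S$ be a state at $c-1$ with $\ell$ loops at $c$. The part of $y^S\Phi_c$ that involves $y_c$ is $\|y_c\|^{2\ell}\prod_{i=1}^{2k-2\ell}y_c'y_{z_i}$, for certain $z_i>c$. Polar coordinates and Wick's formula show that its mean over $y_c$ is
$$\prod_{i=1}^{\ell}(p+2k-2i)\ \cdot\ \sum_\sigma\prod_{\{i,j\}\in\sigma}y_{z_i}'y_{z_j},\tag{3.6}$$
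where $\sigma$ runs over the pairings of $\{1,\ldots,2k-2\ell\}$. The matrix entries of $K_c$ are therefore polynomials in $p$.

At $p=2-2k$, the first product in (3.6) vanishes whenever $\ell\ge1$. When $\ell=0$, the coefficient of $y^{S^*}$ in $K_cy^S$ is the number of splittings that give $S\to S^*$. So at $p=2-2k$ all the matrices have nonnegative integer entries, and an entry is positive exactly when $S\to S^*$. The result follows from Lemma 3.1. ∎

For example, let $q=1$ and let $G$ have two edges joining $u$ to $u+2$ for each $u$. One state at $0$ is a double edge $\{1,2\}$, and the other consists of a loop at $1$ and a loop at $2$. The corresponding diagonal entries of $K$ are $2$ and $p+2$. Hence $E(\xi_1'B^2\xi_1)^2=p+4$ for large $p$, and the value at $p=-2$ is $2$.

To construct closed sequences we use the splitting theorem of Lovász (1979, Problem 6.53), which states the following. Let $s$ be a vertex of even degree, with no loops, in a finite graph with vertex set $V$, and let $\mu\ge2$. If $\partial(A)\ge\mu$ for every nonempty proper subset $A$ of $V-\{s\}$, then the graph can be split at $s$ so that all these inequalities are preserved.

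**Lemma 3.3:** Consider a graph on $\{s\}\cup\{u\in Z:u>c\}$ in which all degrees are finite, and $s$ has even degree and no loops. Let $\mu\ge2$. Suppose that
$$\partial(A)\ge\mu\quad\hbox{and}\quad\partial(A\cup\{s\})\ge\mu$$
for every nonempty finite $A$ not containing $s$. Then the graph can be split at $s$ so that $\partial(A)\ge\mu$ still holds for every such $A$.

**Proof:** For large $n$, contract all the vertices $u>n$ to one vertex $*$, discarding its loops. In the resulting finite graph, take a nonempty proper subset of $V-\{s\}$. If it omits $*$, it is one of the sets $A$. If it contains $*$, its complement in $V$ is one of the sets $A\cup\{s\}$. So Lovász's theorem provides a pairing at $s$ that works for all nonempty $A\subset\{c+1,\ldots,n\}$. There are finitely many pairings, and one of them works for infinitely many $n$. ∎

Write $mG$ for the graph obtained by replacing each edge of $G$ with $m$ parallel edges.

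**Theorem 3.4:** Let $G$ be a loopless graph on $Z$, invariant under translation by $q$, in which every vertex has degree $\theta\ge2$. Suppose $G$ satisfies (2.3). Then there is an even $m_0$ such that $mG$ has a closed sequence for every positive multiple $m$ of $m_0$. For these $m$,
$$N_{mG}(2-m\theta)>0.\tag{3.7}$$

**Proof:** We first work with the states of $2G$. For a state $S$ at $c$, let $G[S]$ consist of $S$ and all the edges of $2G$ with both ends greater than $c$. Every vertex of $G[S]$ has degree $2\theta$. Call $S$ *good* if $\partial(A)\ge2\theta$ in $G[S]$ for all nonempty finite $A$. Taking $A$ to be a single vertex shows that a good state has no loops.

There is a good state $S_0$ at $0$. Indeed, contract the vertices $u\le0$ of $2G$ to a single vertex $s$, discarding its loops. The degree of $s$ is even because every edge was doubled. The two hypotheses of Lemma 3.3, with $\mu=2\theta$, follow from (2.3) for finite sets and for rays respectively. The edges created by splitting at $s$ form the required state.

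If $S_{c-1}$ is good, then Lemma 3.3 applies to $G[S_{c-1}]$ with $s=c$, since both $A$ and $A\cup\{c\}$ are finite. It gives a good state $S_c$ with $S_{c-1}\to S_c$. Continuing in this way we obtain an infinite sequence $S_0\to S_1\to\cdots$.

The translates $S_{iq}-iq$ are all states at $0$, so two of them coincide, say for $i=a$ and $i=a+M$ with $M\ge1$. For $c=0,\ldots,q$, let $\bar S_c$ be the union, with multiplicities added, of the $M$ graphs
$$S_{iq+c}-iq,\qquad a\le i<a+M.$$
Then $\bar S_c$ is a loopless state at $c$ for $2MG$. Carrying out the $M$ splittings together shows that $\bar S_{c-1}\to\bar S_c$. The choice of $a$ and $M$ gives $\bar S_q=\bar S_0+q$.

This is a closed sequence for $m_0G$, where $m_0=2M$. Replicating it gives one for every multiple of $m_0$, and (3.7) follows from Lemma 3.2. ∎

## 4. The North Pole Moments

We now combine Sections 2 and 3. For any $p\times p$ matrix $A$, define $h_m(A)$ by $\det(I-tA)^{-1}=\sum_m h_m(A)t^m$. Then $h_m(A)$ is a linear combination, with coefficients independent of $p$, of the products $\prod_i{\rm tr}A^{j_i}$ with $j_i\ge 1$ and $\sum j_i=m$. If $A$ has rank at most one, then $h_m(A)=({\rm tr}A)^m$.

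**Lemma 4.1:** For every word $w$, $T_m(p)=E\,h_m(w(\Gamma))$.

**Proof:** Let $x$ be uniform on $\mathcal S_p$ and let $A$ be invertible. Computing $\int\exp(-\|Ay\|^2)\,dy$ in polar coordinates gives $E\|Ax\|^{-p}=|\det A|^{-1}$. For orthogonal $g$ and $|t|<1$, this yields
$$\det(I-tg)^{-1}=E_x\,(1-2t\,x'gx+t^2)^{-p/2}.$$
Put $g=w(\Gamma)$, take expectations, and compare with (1.2). ∎

We recall the Weingarten formula (Collins and Śniady (2006), Collins and Matsumoto (2009)). If $C$ is Haar on $\mathcal O_p$ and $p\ge k$, then
$$E\prod_{a=1}^{2k}C_{i_aj_a}=\sum_{\sigma,\tau}\delta_\sigma(i)\,\delta_\tau(j)\,{\rm Wg}_p(\sigma,\tau).\tag{4.1}$$
Here $\sigma$ and $\tau$ are pairings of $\{1,\ldots,2k\}$, and $\delta_\sigma(i)$ is the indicator that $i$ is constant on each pair of $\sigma$. Moreover,
$${\rm Wg}_p=\sum_{\lambda\vdash k}\ P_\lambda\prod_{(i,j)\in\lambda}(p+2j-i-1)^{-1},\tag{4.2}$$
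where $(i,j)$ is the box in row $i$ and column $j$ of the partition $\lambda$. The matrices $P_\lambda$ do not depend on $p$. For the one-row partition $\lambda=(k)$, every entry of $P_\lambda$ is $1/(2k-1)!!$.

The poles of (4.2) are integers not less than $2-2k$. Only the last box of $\lambda=(k)$ gives a pole at $2-2k$. Consequently, for all $\sigma$ and $\tau$,
$$\lim_{p\to2-2k}(p+2k-2)\,{\rm Wg}_p(\sigma,\tau)=\frac{(-1)^{k-1}}{(2k-1)!}.\tag{4.3}$$

**Lemma 4.2:** Let $w\in F_r$ be level, let $m\ge2$ be even, and put $2k=m\theta(w)$. For large $p$, $T_m(p)$ agrees with a rational function whose poles are integers not less than $2-2k$. This function satisfies
$$\lim_{p\to2-2k}(p+2k-2)^{r-1}\,T_m(p)=\Bigl(\frac{(-1)^{k-1}}{(2k-1)!}\Bigr)^{r-1}\prod_vN_{mG_v}(2-2k).\tag{4.4}$$

**Proof:** Attach independent Haar matrices $B_v$ to the loops $b_v$ and $C_e$ to the edges of $X$, with $C_{\bar e}=C_e'$. Let
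$$W=B_{v_1}^{n_1}C_{e_1}\cdots B_{v_L}^{n_L}C_{e_L}$$
be the product along (2.1). A spanning tree of $X^+$ determines a basis of $F_r$. Conditionally on the matrices of the tree, the products along the basis loops are independent and Haar. Since a change of basis preserves this joint law, Lemma 4.1 gives $T_m(p)=E\,h_m(W)$.

Expand $h_m(W)$ in matrix entries. Each term contains exactly $2k$ entries of each of the $r-1$ matrices $C_e$. Applying (4.1) to all of them gives
$$T_m(p)=\sum_{\sigma,\tau}Q_{\sigma,\tau}(p)\prod_e{\rm Wg}_p(\sigma_e,\tau_e),\tag{4.5}$$
where $\sigma=(\sigma_e)$ and $\tau=(\tau_e)$ are families of pairings.

The pairings join only indices that belong to the same vertex of $X$. After the indices are summed, $Q_{\sigma,\tau}(p)$ is therefore a fixed linear combination of expected products of traces ${\rm tr}\,B_v^n$. A trace with $n=0$ equals $p$. The joint moments of the others are constant for large $p$ (Diaconis and Shahshahani (1994), Diaconis and Evans (2001)). So $Q_{\sigma,\tau}(p)$ is a polynomial for large $p$, and the first assertion follows from (4.2).

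By (4.3), it remains to identify the polynomial $\sum_{\sigma,\tau}Q_{\sigma,\tau}$. Take independent $N(0,I_p)$ vectors $\xi_e$, one for each oriented edge. Wick's formula shows that the moments of order $2k$ of the matrix $\xi_e\xi_{\bar e}'$ are given by (4.1), with ${\rm Wg}_p(\sigma,\tau)$ replaced by 1. Hence $\sum Q_{\sigma,\tau}(p)=E\,h_m(\tilde W)$, where $\tilde W$ is obtained from $W$ by replacing every $C_e$ by $\xi_e\xi_{\bar e}'$. This matrix has rank at most one, so
$$\sum_{\sigma,\tau}Q_{\sigma,\tau}(p)=E\prod_{j=1}^L\bigl(\xi_{\bar e_{j-1}}'B_{v_j}^{n_j}\xi_{e_j}\bigr)^m.\tag{4.6}$$

The factors belonging to different vertices are independent. At the vertex $v$, put $y_{(e,n)}=B_v^n\xi_e$. The inner product along any edge (2.2) is then $\xi_{\bar e_{j-1}}'B_v^{n_j}\xi_{e_j}$. Comparison with (3.1) shows that (4.6) equals $\prod_vN_{mG_v}(p)$. This identity holds for all large $p$, and hence as an identity of polynomials. Formula (4.4) follows. ∎

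**Proof of Theorem 1.2:** The first assertion is part of Lemma 4.2. By Lemma 2.2, Theorem 3.4 applies to every $G_v$. Let $m_0$ be a common multiple of the even integers it provides. For every positive multiple $m$ of $m_0$, the right side of (4.4) is nonzero. So the pole at $2-m\theta$ has order exactly $r-1$. ∎

## 5. Unitary and Symplectic Matrices

For independent Haar unitary matrices, define
$$T_m^C(p)=E\,|h_m(w(\Gamma))|^2.$$
This is the trace of the operator $f(x)\mapsto Ef(w(\Gamma)x)$ on the polynomials of bidegree $(m,m)$ in $(x,\bar x)$. Suppose $w(\Gamma)x_0$ is uniform on the complex sphere. By conjugation invariance, so is $w(\Gamma)x$ for every unit vector $x$. The operator is then a projection onto the multiples of $\|x\|^{2m}$, and $T_m^C(p)=1$.

**Lemma 5.1:** Let $w\in F_r$ be level, and let $m$ be a positive multiple of the integer $m_0$ in the proof of Theorem 1.2. For large $p$, $T_m^C(p)$ agrees with a rational function having a pole of order $r-1$ at $1-m\theta(w)$.

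**Proof:** In this proof put $k=m\theta(w)$, and take all matrices and Gaussian vectors to be complex. Each term of $|h_m(W)|^2$ contains $k$ entries of each $C_e$ and $k$ conjugate entries.

In the unitary Weingarten formula (Collins and Śniady (2006)), $\sigma$ and $\tau$ are bijections from the entries to the conjugate entries. The factors in (4.2) become $(p+j-i)^{-1}$, and every entry of $P_{(k)}$ is $1/k!$. So ${\rm Wg}_p(\sigma,\tau)$ has a simple pole at $1-k$, with a nonzero residue $\kappa$ that does not depend on $\sigma$ or $\tau$. The joint moments of the traces of nonzero powers are again constant for large $p$. Replacing $C_e$ by $\xi_e\xi_{\bar e}^*$ in the proof of Lemma 4.2 gives
$$\lim_{p\to1-k}(p+k-1)^{r-1}\,T_m^C(p)=\kappa^{r-1}\prod_vN_v^C(1-k),$$
where $N_v^C$ is the polynomial given for large $p$ by
$$N_v^C(p)=E\prod_{j:\,v_j=v}\bigl|\xi_{\bar e_{j-1}}^*B_v^{n_j}\xi_{e_j}\bigr|^{2m}.$$

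Apply the construction of Section 3 to $mG_v$, with each factor $y_u'y_z$ replaced by $|y_u^*y_z|^2$. The polynomials in $\mathcal P_c$ now have bidegree $(d_c(u),d_c(u))$ in $y_u$. The proof of Lemma 3.1 is unchanged. For large $p$, a basis of the invariants consists of products of the quantities $y_u^*y_z$. States are therefore directed graphs in which $u$ has in-degree and out-degree $d_c(u)$.

The analogue of (3.6) is $\prod_{i=1}^{\ell}(p+k-i)$ times a sum over the bijections from incoming to outgoing edges at $c$, loops excluded. At $p=1-k$ this vanishes when $\ell\ge1$. So the matrices are again nonnegative, and $N_v^C(1-k)>0$ if there is a closed sequence of directed states.

Take the closed sequence given by Theorem 3.4, and replace each edge by two opposite directed edges. Replace each split pair $\{c,u\},\{c,z\}$ by the two directed paths through $c$, from $u$ to $z$ and from $z$ to $u$. This is the required sequence. ∎

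**Theorem 5.2:** Suppose $w\in F_r$ is level, or that $w=a^n$ with $a$ primitive and $n\ne\pm1$. Then for all sufficiently large $p$, the point $w(\Gamma)x_0$ is not uniform, in either the orthogonal or the unitary case. Also, $w$ induces the Haar distribution on only finitely many compact symplectic groups.

**Proof:** The case $w=1$ is obvious. In the other cases, we claim that some $T_m$ with $m$ even, and some $T_m^C$, are rational functions other than the constant 1. For level words this follows from Theorem 1.2 and Lemma 5.1. For $w=a^n$ with $|n|\ge2$, the moment formulas of Diaconis and Shahshahani (1994) give, for large $p$,
$$T_2(p)=\tfrac12E\bigl[({\rm tr}\,\Gamma^n)^2+{\rm tr}\,\Gamma^{2n}\bigr]=1+\lfloor|n|/2\rfloor,\qquad T_1^C(p)=|n|.$$
This proves the claim, and with it the assertions about spheres.

For the symplectic groups we use Theorem 1.2 of Magee and Puder (2019b). It states that, for large $N$, the mean of a product of $\ell$ traces of words in $2N\times2N$ Haar symplectic matrices is $(-1)^\ell$ times the corresponding orthogonal rational function, evaluated at $p=-2N$.

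Suppose $w$ induced the Haar distribution for infinitely many $N$. Then each orthogonal rational function $E\prod_i{\rm tr}\,w(\Gamma)^{j_i}$ would agree at infinitely many points, and hence identically, with the one for a single letter. By Lemma 4.1, $T_m$ would be the constant 1 for every even $m$, contrary to the claim. ∎

**Proof of Theorem 1.1:** A primitive word induces the Haar distribution on every compact group, so (i) implies (ii), (iii) and (iv). If $w\in F_2$ is not primitive, then Theorem 5.2 applies by Lemma 2.1. It shows that (ii) and (iii) fail. Since a Haar orthogonal or unitary matrix sends $x_0$ to a uniform point, it also shows that (iv) fails. ∎

There is a further complete characterization that allows any number of letters.

**Corollary 5.3:** Let $w\in F_r$ be a word in which all the letters but one occur at most twice, counting inverses. Then conditions (i) to (iv) of Theorem 1.1 are equivalent for $w$.

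**Proof:** We use two facts from the theory of Whitehead (1936); see Lyndon and Schupp (1977, Sections I.4 and I.5). First, a cyclic word that is not shortest in its orbit under ${\rm Aut}(F_r)$ can be shortened by an automorphism that changes the number of occurrences of only one letter. Second, a shortest word that involves every letter lies in no proper free factor.

By the first fact we may assume that $w$ is shortest, without losing the hypothesis. Discard the letters that do not occur. If at most one letter remains, then $w$ is a power of a letter. Otherwise $\theta(w)\ge2$, by the second fact and Lemma 2.1. Every letter then occurs at least $\theta(w)$ times, so all but one occur exactly twice and $\theta(w)=2$. Taking $X^+$ to be the bouquet with one loop for each letter shows that $w$ is level. In all cases, either $w$ is primitive or Theorem 5.2 applies. ∎

We close with the limits of the argument. It gives no conclusion in a prescribed dimension such as $p=3$. We conjecture that Theorem 1.1 holds for all words in $F_r$, for every $r$. For a word that is not level, however, the edges of $X$ may be crossed unequally often. The pairings in (4.5) then no longer receive equal weights in the limit, and we have not been able to rule out cancellation.
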